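\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\hbn}{\widehat{\mathbf{n}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\menu}{\mathcal{M}}

\title{How Many Contests Does a Designer Need?\\
\large Lower Bounds for Contest Architecture with Public Disclosures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinnosaar (2019) finds that a designer who controls public disclosures can often restrict attention to the simultaneous, first-mover, and sequential contests. I determine how far this conclusion extends. For payoff functions that satisfy his assumptions and may depend on the number of players $n$, all three contests can miss the maximal highest effort by a factor of order $n$, and the maximal payoff inequality by a factor exponential in $n$. No short list repairs this: every list of $M$ contests misses the maximal highest effort by a factor of order at least $n/M^2$ for some payoff function. This bound is tight for payoffs generated by mixtures of power demand functions, a class that includes linear but not Tullock payoffs. In that class, a bounded loss requires on the order of $1$, $\log n$, $\sqrt n$, or $n$ contests, depending on the objective, and these numbers suffice.
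\end{abstract}

\emph{JEL}: C72, C73, D43, D82

\emph{Keywords}: contest design, sequential games, disclosure, approximation, oligopoly

\section{Introduction}

In this paper, I ask what a contest designer loses by considering only a few disclosure rules. A regulator decides how often lobbying expenditures are published, and the sponsor of a research prize decides when to update the leaderboard. With $n$ participants who arrive one at a time, there are $2^{n-1}$ such rules. Three \emph{standard contests} have received most of the attention: the simultaneous contest, with no disclosures; the first-mover contest, with one disclosure after the first player \citep{dixit}; and the sequential contest, with a disclosure after every player \citep{robson,glazer}.

\citet{architecture} gives a rationale for this focus. He studies sixteen design problems and finds that a standard contest solves eleven of them in general. The other five are maximizing the highest effort, effort inequality, payoff inequality, and the highest payoff, and minimizing the highest payoff. He solves these when the marginal benefit of effort is linear, when it is fixed and the number of players is large, and numerically for Tullock contests with at most twelve players. With linear marginal benefit, a standard contest is optimal in four of the five. Outside these cases he gives qualitative restrictions on the optimum. One may hope that the standard contests, perhaps with a few additions, are always nearly optimal.

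To examine this, I consider \emph{menus} of contests. A menu is fixed before the payoff function is known. The designer then learns the payoff function and uses the best contest on the menu. The \emph{loss} is the factor by which she misses the unrestricted optimum.

The main finding is that the hope is justified for exactly one of the five problems: the first-mover contest always maximizes the highest payoff. For each of the other four, every menu of bounded size has a worst-case loss that grows without bound in $n$. For instance, given any $M$ contests and $n$ large relative to $M^2$, I construct a payoff function under which no player in any of them exerts more than $41/n$ of the saturation level of effort, while in another contest the leader exerts a share of order $1/M^2$. For the three standard contests this is a loss of order $n$, which is the largest order the model allows.

I also show that the lower bounds are essentially the best possible for \emph{power mixtures}. Up to a regularity condition, these are the payoff functions under which efforts are strategic substitutes of every order at every effort level. In this class, the number of contests needed for a bounded loss is of order $\log n$ for minimizing the highest payoff, of order $\sqrt n$ for maximizing the highest effort or effort inequality, and of order $n$ for maximizing payoff inequality.

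Two qualifications apply. First, the payoff functions in the lower bounds depend on $n$. They do not contradict the large-contest results of \citet{architecture}, which fix the payoff function first. They show that those results cannot hold uniformly, even approximately. Second, all lower bounds hold under his assumptions, but the matching upper bounds for the three objectives that need $\sqrt n$ or $n$ contests are proved only for power mixtures.

The main difficulty is that a disclosure changes both the total effort and its division. With power mixtures, both are described by one probability distribution over exponents. A single-crossing property of these distributions reduces all contests to a one-parameter family. The lower bound $n/M^2$ comes from a tangency along this family. The matching upper bound comes from showing that a narrow peak of the objective cannot occur without raising the objective elsewhere in the family.

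The paper belongs to the literature on contest architecture \citep{moldovanu,architecture} and uses the equilibrium characterization of \citet{optimal}. The closest negative result is in \citet{independence}, who shows that small departures from linear demand can substantially change the leader's quantity in the first-mover contest. I am not aware of earlier bounds on the loss from restricting the set of disclosure rules. \citet{anderson} solve the sequential oligopoly with a single power demand function. The idea of decomposing demand into powers, on which each stage of competition acts by multiplication, is due to \citet{fabinger}, who apply it to supply chains. Comparing simple and optimal designs in the worst case follows \citet{hartline}, and menus are a version of the portfolios studied in optimization by \citet{gupta}.

Section~\ref{S:model} sets up the model, Section~\ref{S:results} states the results, and Section~\ref{S:conclusions} collects them. All proofs are in the appendices.

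\section{Model}\label{S:model}

The game is that of \citet{architecture}. Each of $n\ge2$ players chooses an effort $x_i\ge0$ on arrival and receives $u_i(\bx)=x_ih(X)$, where $X=\sum_ix_i$. The marginal benefit $h$ is strictly decreasing and continuously differentiable up to its zero, which I normalize to $X=1$. A \emph{contest} is a vector $\bn=(n_1,\dots,n_T)$ of positive integers with sum $n$. The $n_t$ players of period $t$ move simultaneously after observing the cumulative effort of the earlier periods. The standard contests are $(n)$, $(1,n-1)$, and $(1,\dots,1)$.

I call $h$ \emph{admissible} if the two technical assumptions of \citet{architecture}, restated in Appendix~\ref{A:notation}, hold for every $n$-player contest. Each contest then has a unique pure-strategy subgame-perfect equilibrium outcome $\bx^*$, with total effort $X^*$. Player $1$ has the highest effort and payoff, and player $n$ has the lowest. \emph{Effort inequality} is $x_1^*-x_n^*$, and \emph{payoff inequality} is $u_1(\bx^*)-u_n(\bx^*)$.

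\begin{definition}[Power Mixtures]
The function $h$ is a \emph{power mixture} if
\begin{equation}\label{E:mixture}
 h^{-1}(p)=1-\int p^r\,\mu(dr),\qquad 0\le p\le h(0),
\end{equation}
where $\mu$ is a positive measure on $(0,\infty)$ with $\mu((0,1])>0$, and the integral is finite for some $p>h(0)$.
\end{definition}

In an oligopoly, \eqref{E:mixture} is demand as a function of the markup $p$. The condition $\mu((0,1])>0$ makes $h'(1)$ finite. Every power mixture is admissible for every $n$ (Lemma~\ref{L:weights}).

\begin{example}[Linear and Power Functions]
A unit mass $\delta_r$ at $r\le1$ gives $h(X)=(1-X)^{1/r}$. The case $r=1$ is the linear commons problem.
\end{example}

\begin{example}[Non-linear Oligopoly]
The function $h(X)=b-b^X$ with $b>1$, which is the oligopoly example of \citet{architecture} after normalization, has mass $1/(kb^k\log b)$ at each positive integer $k$.
\end{example}

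The Tullock function $h(X)=1/X-1$ is not a power mixture.

\begin{definition}[Loss of a Menu]
A \emph{menu} $\menu$ is a set of $n$-player contests. Given $h$ and an objective $\Phi$, its \emph{loss} is $\max_{\bn}\Phi(\bn)/\max_{\bn\in\menu}\Phi(\bn)$ if $\Phi$ is maximized and $\min_{\bn\in\menu}\Phi(\bn)/\min_{\bn}\Phi(\bn)$ if $\Phi$ is minimized. Its \emph{worst-case loss} is the supremum of the loss over power mixtures. Let $L(n,M)$ be the smallest worst-case loss of a menu with at most $M$ contests.
\end{definition}

A lower bound on $L(n,M)$ is also a lower bound for the larger class of admissible functions. Some of my examples have $h'(1)=0$, but nothing depends on this. Appendix~\ref{A:smooth} shows that all lower bounds on losses persist for admissible functions that are infinitely differentiable and exactly linear near $X=1$.

One family of contests is central. The \emph{cutoff contest} $(1,\dots,1,b)$, with $1\le b\le n-1$, has a disclosure after each of the first $n-b$ players and none afterwards. It is sequential when $b=1$ and is the first-mover contest when $b=n-1$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. I do not try to optimize them.

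\section{Menus of Contests}\label{S:results}

\subsection{Highest Effort and Effort Inequality}

Under a power mixture, each contest puts an equilibrium weight on each exponent $r$, and these weights sum to one. The effort of a single leader is the weighted average of $r/(1+r)$. The leader therefore exerts a large effort when the linear component $r=1$ has substantial weight, and an effort of order $1/n$ when the weight is on exponents of order $1/n$.

Disclosures move the weights, and they need not move them monotonically. My construction has a linear component and two exponents of order $1/n$. With too few disclosures, the smaller of the two crowds out the linear component. With too many, the larger one does. The linear component survives only near one cutoff contest, which can be placed in a gap of the menu. A menu of $M$ contests leaves a gap of relative width $1/M$. The crowding out is quadratic in the distance, so the gap can hide a weight of order $1/M^2$.

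Conversely, a good menu uses cutoff contests whose cutoffs are spaced like the perfect squares, starting from both ends of the range.

\begin{proposition}[Highest Effort and Effort Inequality]\label{P:effort}
Suppose the designer maximizes the highest effort or effort inequality. For all $n\ge2$ and $M\ge1$,
\[
 c\left(1+\frac{n}{M^2}\right)\le L(n,M)\le C\left(1+\frac{n}{M^2}\right).
\]
Moreover:
\begin{enumerate}
\item If $n\ge CM^2$, then for every menu of at most $M$ contests there is a power mixture with three exponents such that $x_1^*\le41/n$ in every contest on the menu, while $x_1^*-x_n^*\ge c/M^2$ in some cutoff contest.
\item The upper bound is attained by a menu of cutoff contests. For $M\le3$, the sequential contest alone attains it.
\item For every admissible $h$, the sequential contest achieves at least $1/n$ of the maximal highest effort.
\end{enumerate}
\end{proposition}

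Thus any fixed number of contests, including the three standard ones, is no better in order of magnitude than the sequential contest alone. For the highest effort, part 3 shows that this order is exact among all admissible functions.

\subsection{Payoff Inequality}

Payoff inequality is effort inequality multiplied by $h(X^*)$, and both factors can vary exponentially with the number of disclosures. Suppose that $h$ is close to an exponential function, under which disclosures have no effect, and add a small linear component. With few disclosures the component is negligible and efforts are almost equal. With many disclosures it drives $h(X^*)$ down, and all payoffs are tiny. Payoff inequality is near its maximum only for a bounded number of cutoffs.

\begin{proposition}[Payoff Inequality]\label{P:payoffineq}
Suppose the designer maximizes payoff inequality. For all $n\ge2$ and $M\ge1$,
\[
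 \frac1{16}\left(\frac43\right)^{\frac{n-1}{4M}}\le L(n,M)\le 22\left(3+\frac nM\right)e^{n/M}.
\]
The upper bound is attained by equally spaced cutoff contests, starting with the sequential contest.
\end{proposition}

The effect is large at moderate sizes. With $30$ players, the construction gives a power mixture under which $(1,\dots,1,18)$ yields more than $150$ times the payoff inequality of every standard contest.

\subsection{Highest Payoff}

The highest payoff behaves better, because of a monotonicity that holds for all admissible $h$: additional disclosures cannot raise the \emph{combined} payoff of the first-period players. A designer who minimizes the highest payoff should therefore make all later players sequential. She only has to choose the number $k$ of leaders who share that combined payoff. Any $k\ge2$ can be optimal, but choosing $k$ too small by some factor costs at most that factor. A geometric grid of values of $k$ is then a good menu.

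\begin{proposition}[Highest Payoff]\label{P:payoff}
Let $n\ge2$.
\begin{enumerate}
\item For every admissible $h$, the first-mover contest maximizes the highest payoff.
\item For every admissible $h$, some contest $(k,1,\dots,1)$ with $1\le k\le n$ minimizes the highest payoff. For each $k\in\{2,\dots,n\}$, this contest is the unique minimizer for some power mixture.
\item For minimizing the highest payoff and all $M\ge1$,
\[
 \frac{c\,n^{1/M}}{1+(\log n)/M}\le L(n,M)\le n^{1/M}.
\]
The upper bound holds over all admissible $h$. The menu of standard contests has loss at most $n$ for every admissible $h$, and at least $cn/\log n$ for some power mixture.
\end{enumerate}
\end{proposition}

Parts 1 and 2 replace the qualitative restrictions in Proposition 4 of \citet{architecture} with explicit optimal contests, without requiring linearity or a large $n$.

\section{Conclusions}\label{S:conclusions}

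Table~\ref{T:summary} collects the results. With linear marginal benefit, each of the five problems is solved by one simple contest. Without linearity, they differ sharply in how many contests the designer must be prepared to use.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
Objective & Loss of the standard contests & Contests for a bounded loss\\ \hline
Maximize highest payoff & $1$ & $1$\\
Minimize highest payoff & between $cn/\log n$ and $n$ & $\Theta(\log n)$\\
Maximize highest effort & $\Theta(n)$ & $\Theta(\sqrt n)^{\dagger}$\\
Maximize effort inequality & $\Theta(n)^{\dagger}$ & $\Theta(\sqrt n)^{\dagger}$\\
Maximize payoff inequality & $\exp(\Theta(n))^{\dagger}$ & $\Theta(n)^{\dagger}$
\end{tabular}
\caption{Worst-case results as $n\to\infty$. The last column is the smallest size of a menu whose loss never exceeds a given, sufficiently large, constant. Every entry holds for power mixtures. Unmarked entries, and the lower bounds in entries marked $^{\dagger}$, also hold for the class of all admissible functions.}\label{T:summary}
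\end{table}

The lower bounds are generated by simple rules: either disclosures stop at some point, or they start at some point. What cannot be chosen without knowing the payoff function is that point. I leave open whether admissible functions that are not power mixtures require larger menus in the last three rows.

\appendix

\section{Notation, Assumptions, and Useful Results}\label{A:notation}

\subsection{Notation}

Following \citet{architecture}, let $g_1=g=-h/h'$ and $g_{k+1}=-g_k'g$. Write $\bn^t=(n_{t+1},\dots,n_T)$. Define the polynomial $P_\bn$, its coefficients $S_k(\bn)$, and the functions $f_t$ by
\[
 P_\bn(r)=\prod_{t=1}^T(1+n_tr)=\sum_{k\ge0}S_k(\bn)r^k,
 \qquad
 f_t(X)=X-\sum_{k=1}^{T-t}S_k(\bn^t)g_k(X).
\]
Then $f_T(X)=X$ and $f_{t-1}=f_t-n_tgf_t'$. For real $b\in[1,n]$, let
\[
 Q_b(r)=(1+r)^{n-b}(1+br).
\]
For an integer $b\le n-1$, this is the polynomial of the cutoff contest $(1,\dots,1,b)$. Every contest satisfies $Q_n\le P_\bn\le Q_1$ on $(0,\infty)$. Since $r/(1+r)<\log(1+r)\le r$ for $r>0$,
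\begin{equation}\label{E:dQ}
 0<-\partial_b\log Q_b(r)=\log(1+r)-\frac r{1+br}\le\frac{nr^2}{1+nr}\le\min\{nr^2,r\}.
\end{equation}
Finally, let $\ell(r)=r-\log(1+r)=\int_0^r\frac{s}{1+s}\,ds$. It satisfies
\begin{equation}\label{E:ell}
 \tfrac14\,r\min\{r,1\}\le\ell(r)\le\tfrac12r^2 .
\end{equation}

\subsection{Technical Assumptions}

\begin{assumption}\label{A1}
Let $\underline X_T=0$. For $t=T-1,\dots,0$, the function $f_t$ has a root in $[\underline X_{t+1},1]$, and its highest root $\underline X_t$ satisfies $f_t<0$ on $[\underline X_{t+1},\underline X_t)$ and $f_t'>0$ on $[\underline X_t,1]$. In addition, $0<\underline X_0<1$.
\end{assumption}

\begin{assumption}\label{A2}
$g_k(X^*)>0$ for $k=2,\dots,T$.
\end{assumption}

\subsection{Useful Results}

I use one result from earlier work, in the form given in Appendix A of \citet{architecture}.

\begin{theorem}[\citealp{optimal}]\label{T:char}
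Let $h$ be admissible. Each contest has a unique equilibrium, with $X^*=\underline X_0$. A player in period $t$ exerts
\[
 x_i^*=g(X^*)f_t'(X^*)=\sum_{k\ge0}S_k(\bn^t)g_{k+1}(X^*).
\]
Adding disclosures increases $X^*$.
\end{theorem}

In the rest of this appendix, $h$ is a power mixture.

\begin{lemma}[Equilibrium Weights]\label{L:weights}
Every power mixture is admissible. In contest $\bn$, the equilibrium marginal benefit $p_\bn=h(X^*)$ is the unique number for which
\[
 \nu_\bn(dr)=P_\bn(r)\,p_\bn^{\,r}\,\mu(dr)
\]
is a probability measure. Moreover,
\begin{equation}\label{E:efforts}
 x_1^*=\int\frac{r}{1+n_1r}\,d\nu_\bn,\qquad
 x_1^*-x_n^*=\int\frac{r}{1+n_1r}\left(1-\frac1{P_{\bn^1}(r)}\right)d\nu_\bn .
\end{equation}
\end{lemma}

\begin{proof}
Put $z=\log h(X)$ and $y(z)=1-X=\int e^{rz}d\mu$. Since $-g\,\frac d{dX}=\frac d{dz}$, we have $g_k(X)=y^{(k)}(z)>0$, which gives Assumption~\ref{A2}.\footnote{Conversely, if $g_k\ge0$ on $(0,1)$ for all $k$, then $y$ is absolutely monotone on a half-line, and Bernstein's theorem gives \eqref{E:mixture}, though not convergence beyond $h(0)$. The proofs do not use this.} Also,
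\begin{equation}\label{E:ft}
 f_t(X)=1-\sum_{k\ge0}S_k(\bn^t)y^{(k)}(z)=1-\int P_{\bn^t}(r)e^{rz}d\mu .
\end{equation}
Hence $f_t(1)=1$, $f_t<f_{t+1}$ on $[0,1)$, and
\[
 f_t'(X)=\frac{\int rP_{\bn^t}(r)e^{rz}d\mu}{\int re^{rz}d\mu}\ge1 .
\]
This ratio is nondecreasing in $z$, so it has a finite limit as $X\to1$. Assumption~\ref{A1} follows. By Theorem~\ref{T:char}, $p_\bn$ solves $\int P_\bn(r)p^rd\mu=1$, and a player in period $t$ exerts $\int rP_{\bn^t}(r)p_\bn^{\,r}d\mu$. This gives \eqref{E:efforts}.
\end{proof}

For real $b\in[1,n]$, define $p_b$ and $\nu_b$ in the same way, with $Q_b$ in place of $P_\bn$. The number $p_b$ is continuous in $b$.

\begin{lemma}[Single Crossing]\label{L:crossing}
Let $\bn$ be any contest.
\begin{enumerate}
\item If $Q_b(r)>P_\bn(r)$ for some $r>0$, then the same holds for all larger $r$.
\item There is $\beta\in[1,n]$ such that $p_\beta=p_\bn$ and $\int w\,d\nu_\bn\le\int w\,d\nu_\beta$ for every bounded nondecreasing $w$.
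\end{enumerate}
\end{lemma}

\begin{proof}
If some $n_t>b$, then $P_\bn\le Q_{n_t}<Q_b$ on $(0,\infty)$. Otherwise, let $D=\log Q_b-\log P_\bn$ and $N(x)=\sum_{t:\,n_t>x}n_t$. The identity $\frac1{1+r}-\frac1{1+sr}=\int_1^s\frac{r\,dx}{(1+xr)^2}$ gives
\[
 D'(r)=\frac{n-b}{1+r}+\frac b{1+br}-\sum_t\frac{n_t}{1+n_tr}
 =r\int_1^b\frac{N(x)-b}{(1+xr)^2}\,dx .
\]
As $N$ is nonincreasing, there is $x_0\in[1,b]$ such that $N-b$ is nonnegative to the left of $x_0$ and nonpositive to its right. The ratio $(1+x_0r)/(1+xr)$ increases in $r$ for $x<x_0$ and decreases for $x>x_0$. Thus $(1+x_0r)^2D'(r)/r$ is nondecreasing, and $D'$ stays positive once it is positive. Since $D(0)=0$, part 1 follows.

Because $Q_n\le P_\bn\le Q_1$, continuity gives $\beta$ with $p_\beta=p_\bn$. The signed measure $\nu_\beta-\nu_\bn=(Q_\beta-P_\bn)p_\bn^{\,r}\mu$ has total mass zero. By part 1 it is nonpositive below some point and nonnegative above it. This proves part 2.
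\end{proof}

Let $w_1(r)=\min\{r,1\}$ and $w_2(r)=\min\{r,1\}\min\{nr,1\}=\min\{nr^2,r,1\}$. From \eqref{E:efforts} and $1+(n-n_1)r\le P_{\bn^1}(r)\le e^{nr}$,
\begin{align}
 x_1^*&\le\int w_1\,d\nu_\bn, & x_1^*-x_n^*&\le\int w_2\,d\nu_\bn &&\text{in every contest},\label{E:upper}\\
 x_1^*&\ge\frac12\int w_1\,d\nu_\bn, & x_1^*-x_n^*&\ge\frac18\int w_2\,d\nu_\bn &&\text{if }n_1=1.\label{E:lower}
\end{align}
From now on, $w$ is either $w_1$ or $w_2$, and $W(b)=\int w\,d\nu_b$.

\begin{lemma}[Neighboring Cutoffs]\label{L:neighbor}
If $1\le b-t\le b\le n$, then
\[
 0\le\log(p_b/p_{b-t})\le t\qquad\text{and}\qquad W(b)\le(2+t)W(b-t).
\]
\end{lemma}

\begin{proof}
By \eqref{E:dQ}, $p_{b-t}\le p_b$, and $\phi=\log(d\nu_{b-t}/d\nu_b)$ satisfies
\[
 \phi(r)\le t\min\{nr^2,r\}-r\log(p_b/p_{b-t}).
\]
Both measures have mass one, so $\phi$ is not negative everywhere. This gives the first claim. Since $0\le w\le1$, the difference $W(b)-W(b-t)$ is at most the total variation distance between the measures, which is
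\[
 \int(1-e^{-\phi})^+d\nu_{b-t}\le\int\min\{1,tnr^2,tr\}\,d\nu_{b-t}\le(1+t)W(b-t).\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{P:effort}: Lower Bound}

Let $\kappa=1-\log2\in(0.3,0.31)$. For $\theta>0$, define
\[
 \psi_\theta(\xi)=e^{-\kappa\theta\xi}\left(1+\frac{\theta\xi}{1+\theta}\right),\qquad -1\le\xi\le1 .
\]

\begin{lemma}[Tangency]\label{L:tangent}
There are absolute constants $\theta_1,\theta_2\in(0,20]$, $q_1,q_2>0$ with $q_1+q_2=1$, and $c_0\in(0,1]$ such that $q_1\psi_{\theta_1}(\xi)+q_2\psi_{\theta_2}(\xi)\ge1+c_0\xi^2$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $R_\theta(\xi)=\psi_\theta(\xi)-1-\psi_\theta'(0)\xi$. We have
\[
 \psi_\theta'(0)=\frac\theta{1+\theta}-\kappa\theta,\qquad
 \psi_\theta''(\xi)=\frac{\kappa\theta^2}{1+\theta}\,e^{-\kappa\theta\xi}\,\bigl[\kappa(1+\theta+\theta\xi)-2\bigr].
\]
Take $\theta_2=20$. Then $\psi_{20}''$ changes sign once, from negative to positive, at a point $\xi_0\in(-1,0)$. By strict convexity, $R_{20}>0$ on $[\xi_0,1]\setminus\{0\}$. Also $R_{20}(-1)=(e^{20\kappa}-1)/21-20\kappa>0$, so concavity gives $R_{20}>0$ on $[-1,\xi_0]$. Since $R_{20}''(0)>0$, there is $c_1>0$ with $R_{20}(\xi)\ge c_1\xi^2$ on $[-1,1]$. Note that $-6.2<\psi_{20}'(0)<0$.

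For $\theta_1\le1$, we have $\psi_{\theta_1}'(0)\ge0.19\,\theta_1$ and $\psi_{\theta_1}''\ge-2\kappa e^\kappa\theta_1^2\ge-\theta_1^2$. Choose $q_1,q_2$ so that $q_1\psi_{\theta_1}'(0)+q_2\psi_{20}'(0)=0$. Then $q_2\ge q_1\theta_1/40$, and
\[
 q_1\psi_{\theta_1}+q_2\psi_{20}-1=q_1R_{\theta_1}+q_2R_{20}
 \ge q_1\left(\frac{c_1\theta_1}{40}-\frac{\theta_1^2}2\right)\xi^2 .
\]
The coefficient is positive when $\theta_1$ is small.
\end{proof}

Let $m=c_0/(1152M^2)$ and suppose that $mn\ge1000$. If this fails, $n/M^2$ is bounded by an absolute constant, and the lower bound follows from $L(n,M)\ge1$.

\paragraph{A gap in the menu.} For each contest $\bn$ on the menu, let $b(\bn)\in[1,n]$ solve $Q_b(1)=P_\bn(1)$. At most $n/(6M)+1\le n/(4M)$ integers lie within distance $n/(12M)$ of $b(\bn)$. There are more than $n/4$ integers in $[n/2,n-1]$. So one of them, $b_0$, satisfies $|b(\bn)-b_0|\ge n/(12M)$ for every $\bn$ on the menu.

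\paragraph{The payoff function.} Let $r_i=\theta_i/b_0\le40/n<1$ and
\[
 \mu=\frac{m}{Q_{b_0}(1)}\,\delta_1+(1-m)\sum_{i=1}^2\frac{q_i}{Q_{b_0}(r_i)}\,\delta_{r_i}.
\]
Then $p_{b_0}=1$ and $\nu_{b_0}(\{1\})=m$. By \eqref{E:efforts}, the cutoff contest $(1,\dots,1,b_0)$ has $x_1^*-x_n^*\ge m/4$.

\paragraph{The contests on the menu.} Fix $\bn$ on the menu. Write $b=b(\bn)$, $x=b-b_0$, and $\xi=x/b_0$, so that $1/(12M)\le|\xi|\le1$. I claim that $\nu_\bn(\{1\})<1/n$. Suppose not. Since
\[
 \nu_\bn(\{1\})=m\,p_\bn\,2^{-x}\,\frac{1+b}{1+b_0}\le2m\,p_\bn\,2^{-x},
\]
we get $p_\bn\ge2^x/(2mn)$. Lemma~\ref{L:crossing} and $Q_b(1)=P_\bn(1)$ imply $P_\bn(r_i)\ge Q_b(r_i)$. Therefore
\[
 \frac{\nu_\bn(\{r_i\})}{(1-m)q_i}
 \ge(1+r_i)^{-x}\,\frac{1+br_i}{1+b_0r_i}\left(\frac{2^x}{2mn}\right)^{r_i}
 =\psi_{\theta_i}(\xi)\,e^{x\ell(r_i)}(2mn)^{-r_i}.
\]
By \eqref{E:ell}, $x\ell(r_i)\ge-b_0r_i^2/2\ge-400/n$. As $mn\ge1000$, we have $400+40\log(2mn)\le mn$. So the product of the last two factors is at least $e^{-m}$. Summing over $i$ and using Lemma~\ref{L:tangent} with $c_0\xi^2\ge8m$,
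\[
 1\ge(1-m)e^{-m}(1+8m)\ge(1-2m)(1+8m)>1,
\]
a contradiction. Hence \eqref{E:efforts} gives $x_1^*\le40/n+1/n$. This proves part 1. For both objectives, the loss is at least $mn/164$, which proves the lower bound. \qed

\subsection{Proof of Proposition~\ref{P:effort}: Upper Bound}

Lemma~\ref{L:neighbor} loses a factor of order $d$ across a gap of length $d$. The next lemma improves this to $1+d^2/b$ when $W$ is also controlled at all larger scales.

\begin{lemma}[Interpolation]\label{L:interp}
Let $b\le n$ and $1\le d\le b/4$. Suppose that $W(b)\le v$ and that every interval $[s,2s]$ with $d\le s\le b/4$ contains a point $t$ with $W(b-t)\le v$. Then $W(b-d)\le C(1+d^2/b)\,v$.
\end{lemma}

\begin{proof}
Call $t\in[d,b/2]$ \emph{tested} if $W(b-t)\le v$. Fix the constants $\eta=1/(33\cdot200^2)$ and $\Lambda=16/\eta$. For $0\le t\le b/2$, write
\begin{gather*}
 \nu=\nu_b,\qquad \nu^t=\nu_{b-t},\qquad a(r)=\frac r{1+br},\qquad G=\int a\,d\nu,\\
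 \Delta(t)=t-\log\frac{p_b}{p_{b-t}},\qquad \phi_t(r)=r\Delta(t)-t\ell(r),\qquad \tau=\frac{\Delta(d)}d .
\end{gather*}
By Lemma~\ref{L:neighbor}, $\Delta$ is nondecreasing and $0\le\Delta(t)\le t$. In particular, $\tau\le1$. The definitions give
\[
 \frac{d\nu^t}{d\nu}=(1-ta)e^{\phi_t},\qquad \tfrac12\le1-ta\le1 .
\]
Since $\nu$ and $\nu^t$ have mass one,
\begin{equation}\label{E:balance}
 \int(1-ta)(e^{\phi_t}-1)\,d\nu=tG .
\end{equation}
By \eqref{E:ell},
\begin{equation}\label{E:where}
 d\nu^d/d\nu>1\quad\text{only where}\quad w(r)\le\min\{r,1\}<4\tau .
\end{equation}

\paragraph{Step 1: reductions.}
If $d>b/\Lambda$, then Lemma~\ref{L:neighbor} and a tested point in $[d,2d]$ give $W(b-d)\le(2+d)v\le(2+\Lambda d^2/b)v$. If $\tau<1/b$, then $\phi_d\le4d\tau^2\le1$ on the set in \eqref{E:where}, so $W(b-d)\le ev$. We may thus assume that $d\le b/\Lambda$ and $\tau\ge1/b$.

For $0<\alpha\le1$ we then have $w(\alpha\tau)\ge\alpha^2\tau$. By Markov's inequality,
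\begin{equation}\label{E:markov}
 \nu^t(r>\alpha\tau)\le\frac v{\alpha^2\tau}\qquad\text{if $t=0$ or $t$ is tested.}
\end{equation}
For $r\le\tau$, we have $\phi_d\ge0$ and so $d\nu^d/d\nu\ge1-da$. The total variation distance between $\nu$ and $\nu^d$ is therefore at most $dG+v/\tau$. With \eqref{E:where}, this gives $W(b-d)\le5v+4\tau dG$. So we may also assume that
\[
 \tau dG\ge\Lambda(1+d^2/b)\,v .
\]
Put $\rho=v/(bG)$ and $t_*=1/(\rho\tau)$. Bounding $1+d^2/b$ from below by $1$, by $d/\sqrt b$, and by $d^2/b$, we obtain
\begin{equation}\label{E:small}
 v\le\frac v\tau\le\frac{dG}\Lambda,\qquad
 \rho\le\frac\tau{\Lambda\sqrt b},\qquad
 \rho v=b\rho^2G\le\frac G{\Lambda^2},\qquad
 t_*\ge\frac{bG}v\ge\Lambda d .
\end{equation}

Now let $t\in[d,b/2]$ satisfy $\Delta(t)\ge\alpha\tau t$. For $r\le\alpha\tau$, \eqref{E:ell} gives $\phi_t\ge r\Delta(t)/2$. Elsewhere the integrand in \eqref{E:balance} is at least $-1$. Thus \eqref{E:markov} and \eqref{E:small} yield
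\begin{equation}\label{E:gain}
 \int_{r\le\alpha\tau}\bigl(e^{r\Delta(t)/2}-1\bigr)d\nu\le2tG+\frac{2v}{\alpha^2\tau}\le\frac{4tG}{\alpha^2}.
\end{equation}
Taking $t=d$ and $\alpha=1$ gives
\begin{equation}\label{E:first}
 \int_{r\le\tau}r\,d\nu\le8G/\tau .
\end{equation}

\paragraph{Step 2: $\Delta$ keeps growing.}
I show that there is a tested $t'$ with
\begin{equation}\label{E:tprime}
 t'\ge\min\{t_*,b/4\}\qquad\text{and}\qquad\Delta(t')\ge\eta\tau t' .
\end{equation}
Fix a tested $\bar t\in[b/4,b/2]$.

\emph{Case 1: $t_*>b/800$.} Consider \eqref{E:balance} at $\bar t$. For $r\le1/b$, the integrand is at most $2r\Delta(\bar t)\le4\Delta(\bar t)a$. For $r>1/b$ we have $w=\min\{r,1\}$, and this region contributes
\[
 \int_{r>1/b}(1-e^{-\phi_{\bar t}})\,d\nu^{\bar t}\le\int_{r>1/b}\min\{1,r\Delta(\bar t)\}\,d\nu^{\bar t}\le(1+\Delta(\bar t))\,v .
\]
Since $v\le\bar tG/2$, we get
\[
 \frac{\Delta(\bar t)}{\bar t}\ge\frac G{8G+2v}\ge\frac1{10}\min\left\{1,\frac Gv\right\}.
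\]
As $G/v=\tau t_*/b>\tau/800$, the point $t'=\bar t$ satisfies \eqref{E:tprime}.

\emph{Case 2: $t_*\le b/800$.} Now $\rho\ge1/b$. Let $J=500\rho$, so that $1/b\le J\le\tau/\sqrt b$ by \eqref{E:small}. Define
\[
 A(x)=\int_{r\le J}(e^{rx}-1)\,d\nu,\qquad m(t)=\nu^t(r>J).
\]
Equation \eqref{E:balance} implies
\begin{equation}\label{E:Alow}
 A(\Delta(t))\ge tG-m(t).
\end{equation}
For a bound in the other direction, note that $t\ell(r)\le1/4$ when $r\le J$. There the integrand in \eqref{E:balance} is at least $\frac14(e^{r\Delta(t)}-1)-t\ell(r)$. Since $r^2\le Jw(r)$ for $r\le J$, we have $\int_{r\le J}\ell\,d\nu\le Jv\le G$. By \eqref{E:first}, \eqref{E:markov}, and \eqref{E:small}, we also have $\nu(r>J)\le8G/(\tau J)+v/\tau\le t_*G$. Hence
\begin{equation}\label{E:Aup}
 A(\Delta(t))\le12\,tG\qquad\text{for }t_*\le t\le b/2 .
\end{equation}

Call a tested $t$ \emph{good} if $m(t)\le tG/2$. The point $\bar t$ is good, because $m(\bar t)\le v/J=bG/500$. By \eqref{E:Alow}, $A(\Delta(\bar t))\ge bG/8$.

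Next I bound the growth rate of $A$. The ratio $(A'(x)-A'(0))/A(x)$ is the mean of $r$ under the measure proportional to $(e^{rx}-1)\nu$ on $(0,J]$. It is nondecreasing in $x>0$, because $(e^{rx'}-1)/(e^{rx}-1)$ increases in $r$ when $x'>x$. On $(0,J]$ we have $e^{r\Delta(\bar t)}\nu\le4\nu^{\bar t}$. Splitting the mean at $r=1/b$, its value at $x=\Delta(\bar t)$ is therefore at most
\[
 \frac1b+\frac{4v}{bG/8}\le33\rho .
\]
By \eqref{E:first}, $A'(0)\le8G/\tau=8\rho t_*G$. So the function $B=A+t_*G$ satisfies
\begin{equation}\label{E:growth}
 B'\le33\rho B\qquad\text{on }[0,\Delta(\bar t)].
\end{equation}

Suppose that $t\in[200t_*,\bar t]$ is good, and choose a tested $s\in[t/200,t/100]$. By \eqref{E:Alow} and \eqref{E:Aup}, $B(\Delta(t))\ge50sG$ and $B(\Delta(s))\le13sG$. Since $50/13>e$, \eqref{E:growth} gives
\begin{equation}\label{E:jump}
 \Delta(t)-\Delta(s)\ge\gamma,\qquad\text{where }\gamma=\frac1{33\rho}.
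\end{equation}
I claim that $s$ is good. For $J<r\le\gamma/t$,
\[
 \frac{d\nu^t}{d\nu^s}\ge\tfrac12e^{r\gamma-tr^2/2}\ge\tfrac12e^{J\gamma/2}=\tfrac12e^{500/66}>400 .
\]
So these exponents have $\nu^s$-mass at most $m(t)/400\le sG/4$. By Markov's inequality and \eqref{E:small}, the exponents above $\max\{J,\gamma/t\}$ have $\nu^s$-mass at most
\[
 v\max\{1,t/\gamma\}\le v+33\rho vt\le\left(\frac1\Lambda+\frac{6600}{\Lambda^2}\right)sG\le\frac{sG}4 .
\]
This proves the claim.

Start from $\bar t\ge200t_*$ and pass from $t$ to $s$ repeatedly. The last point $t'$ that is at least $200t_*$ is good and is smaller than $200^2t_*$. By \eqref{E:jump}, $\Delta(t')\ge\gamma=\tau t_*/33\ge\eta\tau t'$. This proves \eqref{E:tprime}.

\paragraph{Step 3: second-order terms are small.}
Let $E(x)=e^x-1-x$, $I=(0,\eta\tau]$, and
\[
 S=\int_IE\bigl(r\Delta(t')/2\bigr)\,d\nu .
\]
By \eqref{E:gain}, $S\le4t'G/\eta^2$. We also have $S\le2t'v$. Indeed, $E(x)\le e^x\min\{1,x^2\}$ for $x\ge0$, the inequality $e^{r\Delta(t')/2}\nu\le2\nu^{t'}$ holds on $I$, and $\min\{1,(rt')^2\}\le t'w(r)$ because $1\le t'\le n$. By \eqref{E:tprime} and \eqref{E:small}, $\min\{G,v\}\le4vt'/b$. Hence $S\le Cv\,t'^2/b$.

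Since $t'\ge\Lambda d/4$, we have $\Delta(t')/2\ge2\tau d$. As $E(x)/x^2$ is increasing,
\begin{equation}\label{E:second}
 \int_IE(2\tau dr)\,d\nu\le\left(\frac{4d}{\eta t'}\right)^2S\le Cv\,\frac{d^2}b .
\end{equation}

\paragraph{Step 4: conclusion.}
Choose a tested $t\in[d,2d]$. If $\Delta(t)\ge\tau t$, then $\phi_d\le(d/t)\phi_t\le\max\{0,\phi_t\}$. In that case $\nu^d\le\nu+2\nu^t$ and $W(b-d)\le3v$.

Otherwise, let $\sigma(r)=\tau r-\ell(r)$, so that $\phi_d=d\sigma$ and $\phi_t\le t\sigma$. On $I$ we have $0\le\sigma\le\tau r$ and $a\sigma\le\min\{r^2,r/b\}\le w/b$. Therefore, on $I$,
\[
 \frac{d\nu^t}{d\nu}\le1-t\,(a-\sigma)+E(2\tau dr),\qquad
 \frac{d\nu^d}{d\nu}\ge1-d\,(a-\sigma)-\frac{d^2}b\,w .
\]
Let $Z=\int_I(a-\sigma)\,d\nu$ and $H=(\eta\tau,\infty)$. Integrate the first inequality over $I$. Since $\nu(I)-\nu^t(I)\le\nu^t(H)$, \eqref{E:markov} and \eqref{E:second} give
\[
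 tZ\le\frac v{\eta^2\tau}+Cv\,\frac{d^2}b .
\]
Integrate the second inequality over $I$. Since $dZ\le\max\{0,tZ\}$,
\[
 \nu^d(H)\le\nu(H)+dZ+v\,\frac{d^2}b\le\frac{2v}{\eta^2\tau}+Cv\,\frac{d^2}b .
\]
By \eqref{E:where}, $\int_Hw\,d\nu^d\le v+4\tau\nu^d(H)\le C(1+d^2/b)v$. Finally, $e^x\le2+E(2x)$ for $x\ge0$, so \eqref{E:second} gives
\[
 \int_Iw\,d\nu^d\le\int_Iw\,e^{\tau dr}d\nu\le2v+Cv\,\frac{d^2}b .
\]
Adding the last two bounds proves the lemma.
\end{proof}

\paragraph{The menu.}
By \eqref{E:upper}, \eqref{E:lower}, and Lemma~\ref{L:crossing}, it suffices to find a set $\mathcal B\subseteq\{1,\dots,n-1\}$, of size at most $M$ and independent of $h$, such that
\begin{equation}\label{E:goal}
 W(\beta)\le C(1+n/M^2)\,v\quad\text{for all }\beta\in[1,n],\qquad\text{where }v=\max_{b\in\mathcal B}W(b).
\end{equation}
For $M\le3$, take $\mathcal B=\{1\}$ and apply Lemma~\ref{L:neighbor}.

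For $M\ge4$, let $K=\lceil16n/M^2\rceil$. Let $\mathcal B$ consist of those numbers $1+Ki^2$ and $n-1-Ki^2$, for $i=0,1,\dots$, that lie in $[1,n-1]$. There are at most $2(1+M/4)\le M$ of them. Write $\lambda(x)=\min\{x,n-x\}$. Consecutive squares differ by $2i+1$, so for every $x\in[1,n]$,
\begin{equation}\label{E:gap}
 \mathcal B\text{ meets the interval }\bigl[x-K-2\sqrt{K\lambda(x)},\,x\bigr].
\end{equation}

Fix $\beta$ and let $\lambda=\lambda(\beta)$. If $\lambda\le48^2K$, then \eqref{E:gap} and Lemma~\ref{L:neighbor} give $W(\beta)\le(2+97K)v$.

Otherwise, let $D=6\sqrt{K\lambda}$, so that $288K\le D\le\lambda/8$. Applying \eqref{E:gap} at $x=\beta+2D$ gives $b\in\mathcal B$ with $d=b-\beta\in[D,2D]$. Then $1\le d\le b/4$ and $d^2/b\le144K$. For $s\in[d,b/4]$, we have $\lambda(b-s)\le\lambda+s$. So the interval in \eqref{E:gap} at $x=b-s$ has length at most
\[
 K+2\sqrt{K\lambda}+2\sqrt{Ks}\le\frac s{288}+\frac s3+\frac s8<s .
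\]
Hence $b-t\in\mathcal B$ for some $t\in[s,2s]$. Lemma~\ref{L:interp} now gives $W(\beta)\le C(1+144K)v$. This proves \eqref{E:goal}, the upper bound, and part 2.

For part 3, Theorem~\ref{T:char} shows that no effort in any contest exceeds the total effort of the sequential contest. That total is at most $n$ times the highest effort in the sequential contest. \qed

\subsection{Proof of Proposition~\ref{P:payoffineq} (Payoff Inequality)}

\paragraph{Upper bound.}
Let $k=\lceil(n-1)/M\rceil\le1+n/M$. Use the cutoffs $1,1+k,1+2k,\dots$ that do not exceed $n-1$. There are at most $M$ of them. Given a contest $\bn$, take $\beta$ from Lemma~\ref{L:crossing} and a cutoff $b\in[\beta-k,\beta]$ on the menu. With $w=w_2$, \eqref{E:upper} and Lemma~\ref{L:neighbor} show that payoff inequality in $\bn$ is at most
\[
 W(\beta)p_\beta\le(2+k)e^k\,W(b)p_b .
\]
By \eqref{E:lower}, $W(b)p_b$ is at most $8$ times payoff inequality in $(1,\dots,1,b)$. The bound follows from $8e<22$.

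\paragraph{Lower bound.}
For $K>0$ and small $\varepsilon>0$, let
\[
 \mu=\delta_\varepsilon+\frac{\varepsilon e^n}K\,\delta_1 .
\]
Write $p_\bn=e^{-n-\zeta}$. The equilibrium condition of Lemma~\ref{L:weights} becomes
\[
 \frac{P_\bn(\varepsilon)e^{-\varepsilon(n+\zeta)}-1}\varepsilon+\frac{P_\bn(1)}K\,e^{-\zeta}=0 .
\]
The left side decreases in $\zeta$. As $\varepsilon\to0$, it converges to $-\zeta+P_\bn(1)e^{-\zeta}/K$, since $P_\bn'(0)=n$. So the root converges to the solution $\zeta_\bn>0$ of $\zeta e^\zeta=P_\bn(1)/K$. In \eqref{E:efforts}, the exponent $\varepsilon$ contributes $O(\varepsilon^2)$ to effort inequality, and $\nu_\bn(\{1\})=\varepsilon\zeta_\bn+o(\varepsilon)$. Therefore
\begin{equation}\label{E:limit}
 \lim_{\varepsilon\to0}\frac{u_1(\bx^*)-u_n(\bx^*)}{\varepsilon e^{-n}}
 =\zeta_\bn e^{-\zeta_\bn}\left(\frac1{1+n_1}-\frac1{P_\bn(1)}\right).
\end{equation}

Let $D=\frac12\bigl(\frac{n-1}M-1\bigr)\log\frac43$. If $D\le0$, the claimed bound is less than one, so assume $D>0$. The $n-1$ numbers $\log Q_b(1)$, for $b=1,\dots,n-1$, are at least $\log\frac43$ apart, because $Q_b(1)/Q_{b+1}(1)=2(1+b)/(2+b)$. An open interval of length $2D$ thus contains fewer than $(n-1)/M$ of them. Hence some cutoff $b_0$ satisfies $|\log P_\bn(1)-\log Q_{b_0}(1)|\ge D$ for every $\bn$ on the menu.

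Set $K=Q_{b_0}(1)/e$. The cutoff contest $b_0$ then has $\zeta=1$, and its limit in \eqref{E:limit} is at least $1/(4e)$. For $\bn$ on the menu, $\zeta=\zeta_\bn$ satisfies $\zeta e^\zeta=e^{1+s}$ with $|s|\ge D$. If $s<0$, then $\zeta e^{-\zeta}\le e^{1+s}$. If $s>0$, then $1<\zeta\le1+s$, and
\[
 \zeta e^{-\zeta}\le(1+s)^2e^{-1-s}\le e^{1-s/2}.
\]
In both cases the limit in \eqref{E:limit} is at most $\frac12e^{1-D/2}$. The worst-case loss is therefore at least $e^{D/2}/(2e^2)$. The bound follows from $2e^2(4/3)^{1/4}<16$. \qed

\medskip
For the example in the text, take $n=30$, $b_0=18$, and $K=19\cdot2^{12}/e$. The limit \eqref{E:limit} is about $0.184$ for the cutoff contest. It is below $0.0011$ for the first-mover contest ($\zeta\approx0.0021$) and for the sequential contest ($\zeta\approx8.40$). It is zero for the simultaneous contest.

\subsection{Proof of Proposition~\ref{P:payoff} (Highest Payoff)}

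Since $h=-gh'$, every contest satisfies
\begin{equation}\label{E:envelope}
 (f_1h)'=h'\cdot(f_1-gf_1').
\end{equation}

\paragraph{Part 1.}
Let $f_0$ and $f_1$ belong to the first-mover contest, so $f_1(X)=X-(n-1)g(X)$ and $f_0=f_1-gf_1'$. By \eqref{E:envelope} and Assumption~\ref{A1}, the function $f_1h$ is maximized over $[\underline X_1,1]$ at $\underline X_0$, where it equals the first mover's payoff.

Let $X^*$ and $x_1^*$ come from any contest. By Theorem~\ref{T:char} and Assumption~\ref{A2}, every player there exerts at least $g(X^*)$. Hence $0<x_1^*\le f_1(X^*)$. Assumption~\ref{A1} then gives $X^*\ge\underline X_1$. So $x_1^*h(X^*)\le f_1(X^*)h(X^*)$ is at most the first mover's payoff.

\paragraph{A monotonicity property.}
Let $h$ be admissible, and let $\hbn$ be obtained from $\bn$ by adding disclosures. Using hats for the objects that belong to $\hbn$, I claim that
\begin{equation}\label{E:mono}
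 \widehat n_1\,u_1(\widehat\bx^*)\le n_1\,u_1(\bx^*).
\end{equation}
Because $f_0(X^*)=0$, we have $n_1x_1^*=f_1(X^*)$, so the right side is $f_1(X^*)h(X^*)$. On $[X^*,1]$, Assumption~\ref{A1} gives $f_1'>0$ and $f_1-gf_1'\ge f_1-n_1gf_1'=f_0\ge0$. By \eqref{E:envelope}, $f_1h$ is nonincreasing there. By Theorem~\ref{T:char}, $\widehat X^*\ge X^*$.

The coefficient $S_k(\bn^1)$ counts the sets of $k$ players who move after the first period and in distinct periods. Hence $S_k(\bn^1)\le S_k(\hbn^1)$, and Assumption~\ref{A2} for $\hbn$ gives $\widehat f_1(\widehat X^*)\le f_1(\widehat X^*)$. Thus
\[
 \widehat f_1(\widehat X^*)h(\widehat X^*)\le f_1(\widehat X^*)h(\widehat X^*)\le f_1(X^*)h(X^*),
\]
which is \eqref{E:mono}.

\paragraph{Part 2.}
Taking $\hbn=(n_1,1,\dots,1)$ in \eqref{E:mono} proves the first statement.

For the second, let $\mu=\delta_r+\varepsilon\delta_1$ with $r>1$. By Lemma~\ref{L:weights}, as $\varepsilon\to0$ the highest payoff converges to $\frac r{1+n_1r}P_\bn(r)^{-1/r}$. Among contests with $n_1=k$, this limit is uniquely minimized by $(k,1,\dots,1)$. The minimum is $(1+r)^{-n/r}U(k)$, where
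\[
 U(k)=r\,(1+kr)^{-1-1/r}(1+r)^{k/r}.
\]
The function $\log U$ is strictly convex in $k$, with its minimum at $\frac{1+r}{\log(1+r)}-\frac1r$. This expression is continuous in $r$, is less than $2$ at $r=1$, and tends to infinity. So it equals any given integer $k\ge2$ for some $r>1$. There are finitely many contests, so $(k,1,\dots,1)$ is the unique minimizer for small $\varepsilon>0$.

\paragraph{Part 3.}
Use the contests $(k_i,1,\dots,1)$ with $k_i=\lceil n^{i/M}\rceil$, for $i=0,\dots,M-1$. For any $\bn$, some $k_i$ satisfies $n_1n^{-1/M}\le k_i\le n_1$. By \eqref{E:mono}, the loss is at most $n^{1/M}$. For $M=1$ the menu is the sequential contest, so the standard contests lose at most $n$.

For the lower bounds, take $k_0\in\{2,\dots,n\}$, and choose $r>1$ with $\log(1+r)/r=1/k_0$. Then $U(k_0)\le e/k_0$. For every $k\ge1$, we have $r/(1+kr)\ge1/(2k)$ and $1+kr\le k(1+r)\le(1+r)^{2+k/2}$. Hence $U(k)\ge e^{k/(2k_0)-1}/(2k)$, and
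\begin{equation}\label{E:ratio}
 \frac{U(k)}{U(k_0)}\ge\frac{e^{x/2}}{15x}\ge\max\left\{\frac1{15x},\frac{e^{x/4}}{60}\right\},\qquad\text{where }x=\frac k{k_0}.
\end{equation}

Suppose that a menu has worst-case loss $R$. Letting $\varepsilon\to0$, \eqref{E:ratio} shows that for each $k_0$ the menu contains a contest whose first period has a size $k$ with
\[
 \frac k{4\log(60R)}\le k_0\le15Rk .
\]
So $M$ such intervals cover $\{2,\dots,n\}$. After their left endpoints are halved, they cover $[1,n]$. It follows that $120R\log(60R)\ge n^{1/M}$, which gives the lower bound on $L(n,M)$.

The standard contests have $k\in\{1,n\}$. For large $n$, take $k_0=\lfloor n/(4\log n)\rfloor$. The ratio in \eqref{E:ratio} is at least $k_0/15$ for $k=1$ and at least $n/60$ for $k=n$. So for small $\varepsilon$ the loss is at least $cn/\log n$. For bounded $n$ this holds trivially with a small $c$. \qed

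\section{Examples that are Linear near the Saturation Point}\label{A:smooth}

Each lower bound uses a measure $\mu$ with finitely many atoms, one of which is at $r=1$. I show that its equilibrium efforts and payoffs are limits of those under admissible functions that are infinitely differentiable on $[0,1]$ and linear near $X=1$. These functions need not be power mixtures.

Let $N=n+1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In $y(z)=\int e^{rz}d\mu$, keep the term with $r=1$ and replace every other $e^{rz}$ by
\[
 r^{N+1}\int_{-\infty}^z\frac{(z-s)^N}{N!}\,e^{rs}\,\chi(s+j)\,ds .
\]
This function is smooth and vanishes for $z\le-j$. Its derivatives of order at most $N$ are nonnegative. Without the factor $\chi$ it equals $e^{rz}$, so these derivatives converge locally uniformly to those of $e^{rz}$ as $j\to\infty$.

Call the resulting sum $y_j$, and define $h_j$ by $h_j^{-1}(e^z)=1-y_j(z)$. Then $h_j$ is smooth and strictly decreasing, and $h_j(X)=(1-X)/\mu(\{1\})$ near $X=1$. As in Lemma~\ref{L:weights}, $g_k=y_j^{(k)}>0$ for $k\le n+1$, and the first equality in \eqref{E:ft} holds with $y_j$. Hence $f_t(1)=1$, $f_t<f_{t+1}$ on $[0,1)$, and $f_t'\ge1$ in every $n$-player contest. So $h_j$ is admissible.

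The equilibrium value of $z$ solves $\sum_kS_k(\bn)y_j^{(k)}(z)=1$. The left side is increasing and converges locally uniformly to a strictly increasing function, so the solution converges. By Theorem~\ref{T:char}, all equilibrium efforts and payoffs converge as well. Since there are finitely many contests, the loss of every menu converges to its loss under $\mu$.

\end{document}
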